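# Mean Convergence of Reweighted $l_1$-norm Penalized LMS Without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reweighted $l_1$-norm penalized least mean square (LMS) algorithm is analyzed at a fixed step size $\mu$, without assuming that the data vector is independent of the coefficient error. Under that assumption, Taheri and Vorobyov showed that the mean error is bounded for $0<\mu<2/\lambda_{\max}$. We replace this condition by a criterion that is valid for moving average inputs and is exact except at its boundary. The mean error is bounded if a certain spectral radius $r(\mu)$ is below one, and it can grow exponentially if $r(\mu)>1$. We then strengthen boundedness to convergence for all values of the penalty parameters. For Gaussian input and noise, the mean converges whenever $r(\mu)<1$. For an $N$-tap delay line with symmetric independent input samples of variance $\sigma^2$, we prove that the step sizes with $r(\mu)\le1$ have total length at most $4\mathrm e/((N-1)\sigma^2)$. The earlier condition allows an interval of length $2/\sigma^2$. The order $1/N$ is sharp for bounded inputs. For binary training, the mean and the excess mean square error (MSE) converge geometrically for all $0<\mu<2/N$.

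**Keywords:** Channel estimation, Least mean square (LMS), Markov chain, Mean convergence, Sparsity.

## 1. Introduction

The least mean square (LMS) algorithm estimates a channel impulse response (CIR) by taking one gradient step per received sample. When most taps of the CIR vanish, the estimate can be improved by adding a term that attracts the coefficients to zero. This term makes the recursion nonlinear and discontinuous, so even the existence of a steady state requires proof.

Zero-attracting LMS algorithms were introduced in [1]. Performance models for this family are developed in [2], [3] using independence and Gaussian approximations. In [4], mean convergence is stated for independent data vectors and a convex penalty on the current estimate, and the bias is expressed through the limit of the expected subgradient.

The algorithm considered here is that of Taheri and Vorobyov [5], in which the weights of the $l_1$-norm are computed from the preceding estimate. Their Theorem 1 says that the mean coefficient error is bounded if the largest eigenvalue of $I-\mu R$ is below one, where $R$ is the input correlation matrix. The eigenvalues have to be taken in absolute value, so the condition is $0<\mu<2/\lambda_{\max}(R)$. The theorem does not show that the mean has a limit, and the excess mean square error (MSE) calculation in [5] takes the existence of several limits for granted. Its proof also uses the independence assumption, which does not hold for a tapped delay line.

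For the standard LMS algorithm, this assumption is avoided by exact expectation analysis [6], [7], [8]. That method gives finite linear recursions for the moments, which can be evaluated for short filters. For nonlinear stochastic gradient algorithms, ergodicity is obtained from Markov chain theory in [9], [10], with a noise component that has a positive density on the whole parameter space. This hypothesis fails in our problem. The two consecutive estimates that the algorithm stores have $2N$ entries, while each iteration supplies one scalar noise sample.

This paper improves Theorem 1 of [5] in three respects.

1. We give a criterion for boundedness of the mean that needs no independence assumption, together with its converse. It reduces to the condition of [5] for independent data vectors. This part adapts the idea of [6], [7].
2. We prove that the mean converges, with no smallness condition on the penalty. For Gaussian input and noise, this holds wherever the criterion is met, even if the second moment is unbounded.
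3. We show that for a white delay line with symmetric input the admissible step sizes have total length $O(1/N)$. The condition $\mu<2/\lambda_{\max}$ is therefore too generous by a factor of order $N$, already for the first moment.

Section 2 sets out the model, and Section 3 recalls the algorithm. Section 4 contains the theorems and their proofs. Exact examples are given in Section 5, and conclusions in Section 6.

## 2. System Model and Preliminaries

### 2.1. Input and Noise

Let $w\in\mathbb R^N$ be the CIR, $w_k$ its estimate, and $v_k\triangleq w_k-w$. The observation and the error signal are
$$d_k=w^Tx_k+n_k,\qquad e_k\triangleq d_k-w_k^Tx_k .$$
We write $[\cdot]_i$ for the $i$-th entry of a vector and $\|\cdot\|$ for the Euclidean or spectral norm. The following assumptions are used.

**A1.** The data vector is $x_k=\sum_{l=0}^{q-1}C_lb_{k-l}$, where the $C_l$ are fixed matrices. The *symbols* $b_k$ are independent and identically distributed (i.i.d.) random vectors with $E\|b_k\|^{2q}<\infty$. The matrix $R\triangleq E[x_kx_k^T]$ is positive definite.

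**A2.** The noise is i.i.d., has zero mean and variance $\sigma_{\rm n}^2$, and is independent of the symbols.

**A3.** The noise has a density that is bounded away from zero on bounded sets.

The case $q=1$ is the independence model. The *white delay line* $x_k=[b_k\ \cdots\ b_{k-N+1}]^T$ has scalar symbols and $q=N$. Delay lines with colored moving average input are also covered. Gaussian noise satisfies A3.

The *window* $y_k\triangleq(b_{k-1},\dots,b_{k-q+1})$ lies in $\mathcal Y\triangleq(\operatorname{supp}b_0)^{q-1}$. The initial window $y_0$ is either a fixed point of $\mathcal Y$ or consists of i.i.d. symbols. In the latter case we call the input stationary.

### 2.2. Standard LMS

The homogeneous part of the LMS error recursion is described by
$$A_k\triangleq I-\mu x_kx_k^T,\qquad \Phi_{k,j}\triangleq A_{k-1}\cdots A_j,\qquad \Phi_k\triangleq\Phi_{k,0}.$$
For functions $f:\mathcal Y\to\mathbb R^N$, define
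$$(Tf)(y)\triangleq E[A_0f(y_1)\mid y_0=y].\tag{1}$$
If $c$ is a constant vector, then $(T^kc)(y)=E[\Phi_k^T\mid y_0=y]\,c$. Let $\mathcal V$ be the span of all the functions $T^kc$ with $k\ge0$.

The space $\mathcal V$ has finite dimension. To see this, consider polynomials whose degree in the $l$-th symbol of the window is at most $2(q-l)$ for each $l$. If $f$ is such a polynomial, then $A_0f(y_1)$ has degree at most $2(q-l)$ in $b_{-l}$ for $0\le l<q$. Hence the expectation over $b_0$ exists, and $Tf$ belongs to the same class.

We use three quantities:
$$r(\mu)\triangleq\text{spectral radius of $T$ on }\mathcal V,$$
$$r_{\rm s}(\mu)\triangleq\limsup_{k\to\infty}\|E\Phi_k\|^{1/k},\qquad \gamma(\mu)\triangleq\lim_{k\to\infty}\frac1kE\log\|\Phi_k\|.$$
The last two refer to stationary input, and $r_{\rm s}\le r$. The number $\gamma$ is the Lyapunov exponent of the standard LMS algorithm. If $q=1$, then $T=I-\mu R$, so $r(\mu)<1$ means $0<\mu<2/\lambda_{\max}(R)$.

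For bounded data vectors we have the standard implication
$$\mu\sup\|x_k\|^2<2\quad\Longrightarrow\quad \sup_yE[\|\Phi_k\|^2\mid y_0=y]\to0,\quad r(\mu)<1,\quad\gamma(\mu)<0.\tag{2}$$
Indeed, in this case $\|A_kv\|\le\|v\|$, with equality only if $x_k^Tv=0$. Data vectors that are $q$ steps apart are i.i.d., so $N$ of them are linearly independent with positive probability. The product of the $A_k$ over such a stretch then has norm below one. Well separated stretches are i.i.d., which gives geometric decay of the second moment and hence (2).

## 3. Reweighted $l_1$-norm Penalized LMS Algorithm

For parameters $\mu,\rho,\epsilon>0$, the update of [5] is
$$w_{k+1}=w_k+\mu e_kx_k-\rho g_k,\qquad g_k\triangleq\frac{\operatorname{sgn}(w_k)}{\epsilon+|w_{k-1}|},\tag{3}$$
where the operations in $g_k$ act entrywise. The vectors $w_0$ and $w_{-1}$ are fixed. The error satisfies
$$v_{k+1}=A_kv_k+\mu n_kx_k-\rho g_k,\qquad \|g_k\|\le\sqrt N/\epsilon.\tag{4}$$
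The state $Z_k\triangleq(w_k,w_{k-1},y_k)$ is a Markov chain, whose transition kernel is denoted by $P$. We let $\mathcal K_B$ be the set of states with $\|w_k\|\le B$ and $\|y_k\|\le B$. No bound on $w_{k-1}$ is imposed.

## 4. Convergence Study

### 4.1. Mean Convergence

Without the independence assumption, $E[v_k]$ has no closed evolution equation. We therefore consider two linear functionals on $\mathcal V$:
$$M_k(f)\triangleq E[v_k^Tf(y_k)],\qquad G_k(f)\triangleq E[g_k^Tf(y_{k+1})].$$
Both are finite. Indeed, by (4), $\|v_k\|$ is at most a constant depending on $k$ times $(1+\sum_{j<k}|n_j|)\prod_{j<k}(1+\|x_j\|^2)$. After multiplication by $\|f(y_k)\|$, each symbol occurs with degree at most $2q$. By the bound on $g_k$, the norms of the functionals $G_k$ are bounded by a constant that does not depend on $k$, $w$, $w_0$, or $w_{-1}$.

Conditioning on the past in (4) gives $M_{k+1}(f)=M_k(Tf)-\rho G_k(f)$. Therefore
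$$M_k(f)=M_0(T^kf)-\rho\sum_{j=0}^{k-1}G_{k-1-j}(T^jf).\tag{5}$$
For a constant vector $c$, we have $M_k(c)=c^TE[v_k]$. Our main result is as follows.

**Theorem 1.** *Let A1 and A2 hold, and let $\mu,\rho,\epsilon>0$ be arbitrary.*

*(a) If $r(\mu)<1$, then $E[v_k]$ is bounded for every CIR and every initial state.*

*(b) If $r(\mu)>1$, there are an initial window and a CIR with one nonzero tap such that the algorithm started from $w_0=w_{-1}=0$ satisfies*
$$\limsup_{k\to\infty}\|E[v_k]\|^{1/k}>1 .$$
*If $r_{\rm s}(\mu)>1$, such a CIR also exists for stationary input.*

*(c) Let $r(\mu)<1$ and let A3 hold. If the symbols have a density, or if $\gamma(\mu)<0$, then $E[v_k]$ converges for every CIR and every initial state. The limit is given by*
$$c^T\lim_{k\to\infty}E[v_k]=-\rho\lim_{k\to\infty}G_k\big((I-T)^{-1}c\big).\tag{6}$$
*If $\gamma(\mu)<0$, this limit does not depend on the initial state, and the law of $Z_k$ converges in total variation to a unique invariant law.*

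*Proof of (a) and (b).* If $r(\mu)<1$, then $T^j$ decays geometrically on $\mathcal V$, and (a) follows from (5).

For (b), let $\mathcal V_+$ be the spectral subspace of $T$ for the eigenvalues of modulus greater than one. We need $f\in\mathcal V_+$ with $E[f(y_0)]\ne0$. If $r(\mu)>1$, take any nonzero $f\in\mathcal V_+$ and fix $y_0$ at a point where $f$ does not vanish. If the input is stationary and no such $f$ exists, then $E[(T^kc)(y_0)]$ grows at most polynomially for every $c$, which forces $r_{\rm s}(\mu)\le1$.

On $\mathcal V_+$, the powers $T^{-k}$ decay geometrically. Applying (5) to $T^{-k}f$ gives
$$M_k(T^{-k}f)=-w^TE[f(y_0)]-\rho\sum_{j=0}^{k-1}G_j(T^{-j-1}f).$$
The sum is bounded independently of $k$ and $w$. A CIR with one sufficiently large tap therefore makes $|M_k(T^{-k}f)|\ge1$ for all $k$. Hence the norm of $M_k$ grows at least geometrically.

The space $\mathcal V$ is spanned by the functions $T^lc$ with $l<\dim\mathcal V$. For these, the recursion for $M_k$ gives $M_k(T^lc)=c^TE[v_{k+l}]+O(1)$. This proves (b). ∎

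Part (c) is proved in the next subsection. Note that $r(\mu)$ does not depend on $\rho$, $\epsilon$, or $w$. For $q=1$, part (a) is Theorem 1 of [5]. For independent Gaussian data vectors and Gaussian noise, part (c) strengthens that theorem to convergence on the whole interval $0<\mu<2/\lambda_{\max}(R)$.

### 4.2. Existence of the Limit

We first show that scalar noise is enough to make the chain irreducible. Deriving such a property from controllability is a known method [11, Ch. 7], [12]. The particular difficulty here is the lag in (3). We handle it by steering the estimate far from the origin, where the recursion is smooth and its linearization splits into slow and fast modes.

**Lemma 1.** *Under A1–A3, there are an integer $m$ and a probability measure $\nu$ with the following property. For every $B$ there is $\kappa_B>0$ such that*
$$P^m(z,\cdot)\ge\kappa_B\nu,\qquad P^{m+1}(z,\cdot)\ge\kappa_B\nu\qquad\text{for all }z\in\mathcal K_B .$$

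*Proof.* Regard $u_k\triangleq\mu e_k$ as a control, so that
$$w_{k+1}=w_k+u_kx_k-\rho g_k .$$
Given the past and $b_k$, the variable $u_k=\mu(n_k-x_k^Tv_k)$ has a density. By A3, this density is bounded below as long as $u_k$, $x_k$, and $w_k$ stay bounded. Thus, over a fixed number of steps and on bounded sets, the joint law of symbols and controls dominates a positive multiple of
$$(\text{law of the symbols})\otimes(\text{Lebesgue measure}).\tag{7}$$
The multiple is uniform over initial states in $\mathcal K_B$.

Since $R$ is positive definite, there are $N$ words of $q$ symbols from the support whose data vectors $p_1,\dots,p_N$ are linearly independent. A *sweep* consists of $Nq$ steps in which these words occur in order. The last step of the $j$-th word has data vector $p_j$ and is called *active*. The other steps are called *idle*, and their nominal control is zero.

*Step 1: approximate steering.* Fix a target $W$. During one sweep, choose the active controls so that $\sum_k u_kx_k=W-w_0$. Then add either one or two idle steps with symbols in a fixed bounded set.

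Sufficiently small changes of the symbols and controls alter this sum by at most one, uniformly over $\mathcal K_B$. The attraction terms contribute at most $(Nq+2)\rho\sqrt N/\epsilon$. Hence there is a constant $B_0$, independent of $W$ and $B$, such that the resulting state lies in the compact set
$$\mathcal C(W)\triangleq\{(w',w'',y):\ \|w'-W\|\le B_0,\ \|w''-W\|\le B_0,\ \|y\|\le B_0\}.$$
By (7), the probability of being in $\mathcal C(W)$ at time $Nq+1$ is bounded below on $\mathcal K_B$. The same holds at time $Nq+2$.

*Step 2: exact steering.* Choose a positive diagonal matrix $\Delta$ such that
$$Q\triangleq[\Delta^{(N-1)q}p_1\ \ \Delta^{(N-2)q}p_2\ \cdots\ p_N]$$
is invertible. This is possible because distinct permutations in the expansion of $\det Q$ give distinct monomials in the entries of $\Delta$. At least one of them has a nonzero coefficient, since $\det[p_1\cdots p_N]\neq0$.

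For a large number $L$, put $[W]_i=L\sqrt{\rho/\Delta_{ii}}$. Restart time with $Z_1\in\mathcal C(W)$ and run two sweeps over $k=1,\dots,J$, where $J=2Nq$. The active times are $k=jq$, and we set $p_{N+j}=p_j$. Let $\bar w_k$ be the trajectory with $\bar w_0=\bar w_1=W$ and zero controls. We shall steer $(w_{J+1},w_J)$ exactly to $(\bar w_{J+1},\bar w_J)$.

Suppose that the active controls lie in $[-U,U]$, with $U$ fixed. As $L\to\infty$, all iterates stay within $O(1)$ of $W$, so their entries are positive. The difference $\delta_k\triangleq w_k-\bar w_k$ then satisfies
$$\delta_{k+1}=\delta_k+D_k\delta_{k-1}+u_kx_k,\tag{8}$$
where
$$D_k=\operatorname{diag}\left(\frac{\rho}{(\epsilon+[w_{k-1}]_i)(\epsilon+[\bar w_{k-1}]_i)}\right)=L^{-2}(\Delta+o(1)).$$
The error term is uniform in the initial state and the controls.

Consider (8) as a linear system with any given diagonal matrices $D_k=L^{-2}(\Delta+o(1))$. Define diagonal matrices by $F_0=F_1=I$ and $F_{k+1}=F_k+D_kF_{k-1}$, so that $F_k=I+o(1)$. The vector $\Omega_k\triangleq F_k\delta_{k+1}-F_{k+1}\delta_k$ obeys
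$$\Omega_k=-D_k\Omega_{k-1}+u_kF_kx_k .$$
Moreover, $\delta_{J+1}=\delta_J=0$ is equivalent to $\delta_{J+1}=\Omega_J=0$. With $\tau\triangleq(-L^{-2})^q$ and $a\triangleq\|\delta_0\|+\|\delta_1\|$, we obtain
$$\delta_{J+1}=\sum_{j=1}^{2N}u_{jq}\,(p_j+o(1))+O(a),$$
$$\Omega_J=\sum_{j=1}^{2N}u_{jq}\,\tau^{2N-j}\big(\Delta^{(2N-j)q}p_j+o(1)\big)+O(|\tau|^{2N}a).$$
The $O(\cdot)$ terms are the responses to the initial difference.

Substitute $u_{jq}=\tilde u_j$ for $j\le N$ and $u_{jq}=\tau^{j-N-1}\tilde u_j$ for $j>N$, and divide the second equation by $\tau^{N-1}$. The coefficient matrix of $\tilde u$ then converges to the invertible matrix
$$\begin{bmatrix}[p_1\ \cdots\ p_N]&[p_1\ 0\ \cdots\ 0]\\ 0&Q\end{bmatrix}.$$
Thus, for large $L$, exactly one choice of active controls gives $\delta_{J+1}=\delta_J=0$. It satisfies $\max_j|u_{jq}|\le Ca$, with $C$ independent of $U$ and $L$. Set $U=2CB_0$, and then fix a sufficiently large $L$.

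We now return to the nonlinear recursion. A control vector in $[-U,U]^{2N}$ determines the matrices $D_k$, and these determine the control vector that solves the linear problem. This is a continuous map of the cube into itself. By Brouwer's theorem it has a fixed point, and that control vector steers the true trajectory to $(\bar w_{J+1},\bar w_J)$.

The derivative of the trajectory with respect to the controls also satisfies (8), with zero initial values and with $\bar w_{k-1}$ replaced by $w_{k-1}$ in $D_k$. By the same calculation, the Jacobian of $(w_{J+1},w_J)$ with respect to the $2N$ active controls is invertible.

*Step 3: minorization.* Near each of the trajectories just constructed, the endpoint is a smooth function of the controls, the symbols, and the initial state. Apply the inverse function theorem with parameters, and cover $\mathcal C(W)$ by finitely many of the resulting neighborhoods.

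This gives a ball $\mathcal O$ centered at $(\bar w_{J+1},\bar w_J)$, a neighborhood $\mathcal N$ of the nominal symbols, and a neighborhood of zero for the idle controls. For symbols and idle controls in these neighborhoods, and for every initial state in $\mathcal C(W)$, a uniformly bounded set of active controls is mapped diffeomorphically onto $\mathcal O$ with uniformly bounded Jacobian.

The final window $y_{J+1}$ depends only on the new symbols. Let $\nu$ be the product of the uniform law on $\mathcal O$ and the law of $y_{J+1}$ given that the symbols lie in $\mathcal N$. By (7) and a change of variables, $P^J(z,\cdot)\ge\kappa\nu$ on $\mathcal C(W)$ for some $\kappa>0$. Together with Step 1, this proves the lemma with $m=3Nq+1$. ∎

**Lemma 2.** *Let A1–A3 hold. For every $B$ and every bounded measurable $\varphi$, the sequence $E[\varphi(Z_k)\mathbf 1_{\mathcal K_B}(Z_k)]$ converges. If $\gamma(\mu)<0$, the law of $Z_k$ converges in total variation to a unique invariant law $\pi$.*

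*Proof.* By Lemma 1, the chain is $\nu$-irreducible and aperiodic, and each $\mathcal K_B$ is a small set. We use the classification of such chains [11, Chs. 8–10, 13, 18].

* In the transient case, the expected number of visits to any small set is finite.
* In the recurrent case, the chain is Harris recurrent on an absorbing set $\mathcal H$ with $\nu(\mathcal H)=1$. If an invariant probability $\pi$ exists, it is unique, and $P^k(z,\cdot)\to\pi$ in total variation for $z\in\mathcal H$. Otherwise, $P^k(z,\mathcal K)\to0$ for $z\in\mathcal H$ and every small set $\mathcal K$.

In the recurrent case, each visit to $\mathcal K_B$ leads to $\mathcal H$ within $m$ steps with probability at least $\kappa_B$. Almost every path that never enters $\mathcal H$ therefore visits $\mathcal K_B$ only finitely often. Decomposing at the entrance time to $\mathcal H$, we find that the sequence in the lemma tends to
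$$\Pr\{\text{the chain enters }\mathcal H\}\ \pi(\varphi\mathbf 1_{\mathcal K_B})$$
if $\pi$ exists. In the remaining cases it tends to zero.

Now let $\gamma(\mu)<0$. Iterating (4) from time $q$ gives
$$\|v_k\|\le\|\Phi_{k,q}\|\,\|v_q\|+\sum_{j=q}^{k-1}\|\Phi_{k,j+1}\|\big(\mu|n_j|\,\|x_j\|+\rho\sqrt N/\epsilon\big).$$
Extend the symbols and the noise to two-sided i.i.d. sequences. The sum above is stochastically dominated by
$$\sum_{j\ge1}\|\Phi_{0,1-j}\|\big(\mu|n_{-j}|\,\|x_{-j}\|+\rho\sqrt N/\epsilon\big).$$
By the Furstenberg–Kesten theorem [13], the forward and backward products have exponential rate $\gamma<0$ almost surely. The factors in parentheses grow subexponentially by the Borel–Cantelli lemma. Hence this series is finite and $\Phi_{k,q}\to0$, almost surely.

It follows that $\inf_k\Pr\{Z_k\in\mathcal K_B\}\to1$ as $B\to\infty$. By the first part of the proof, $\pi$ exists and $\mathcal H$ is entered with probability one. ∎

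If $\gamma(\mu)\ge0$, probability may escape to infinity even though the mean is bounded. The next lemma shows that the escaping part does not contribute to $G_k$.

**Lemma 3.** *Let A1 and A2 hold, and let the symbols have a density. With $\ell=2q-1$,*
$$\lim_{B\to\infty}\ \sup_{k\ge q}E\big[\|g_{k+\ell+1}\|\,\mathbf 1\{Z_k\notin\mathcal K_B\}\big]=0 .$$

*Proof.* We first claim that, for almost every $y_0$, the polynomial $[\Phi_\ell v]_i$ in $b_0,\dots,b_{\ell-1}$ is not identically zero for any $v\ne0$ and any $i$.

Set the first $q-1$ symbols to zero. Then $\det\Phi_{q-1}$ is a polynomial in $y_0$ that equals one at the origin, so it is nonzero almost everywhere. At this point the window is zero. It therefore suffices to show that $[\Phi_qv]_i\not\equiv0$ when $y_0=0$ and $v\ne0$.

Suppose otherwise. Setting $b_0=0$ and shifting time gives $[\Phi_{q-1}v]_i\equiv0$ as well. Subtracting the two identities, we obtain
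$$[x_{q-1}]_i\ x_{q-1}^T\Phi_{q-1}v\equiv0 .$$
Since $R$ is positive definite, both $[x_{q-1}]_i$ and $x_{q-1}^Tv$ are nonzero linear forms in the symbols. Their product is the lowest-degree part of the left side. This contradiction proves the claim.

Define
$$\Theta(y,a)\triangleq\max_i\sup_{\|v\|=1}\Pr\{|[\Phi_\ell v]_i|\le a\mid y_0=y\}.$$
For almost every $y$, we have $\Theta(y,a)\to0$ as $a\downarrow0$. Otherwise, compactness of the unit sphere and Fatou's lemma would give a unit vector $v$ with $\Pr\{[\Phi_\ell v]_i=0\mid y_0=y\}>0$. That is impossible for a nonzero polynomial in variables with a joint density.

By (4), $\|w_{k+\ell}-\Phi_{k+\ell,k}v_k\|\le\Xi_k$ for a finite random variable $\Xi_k$ whose law is the same for all $k\ge q$. For $H>0$ and $B>\|w\|$, it follows that
$$\Pr\{|[w_{k+\ell}]_i|\le H,\ \|w_k\|>B\}\le E[\Theta(y_k,a)]+\Pr\{\Xi_k\ge a(B-\|w\|)-H\}.$$
The right side does not depend on $k\ge q$. It tends to zero if we let $B\to\infty$ and then $a\downarrow0$. Also, $\Pr\{\|y_k\|>B\}\to0$ uniformly in $k\geq q$.

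Finally, $|[g_{k+\ell+1}]_i|$ is always at most $1/\epsilon$, and it is at most $1/H$ when $|[w_{k+\ell}]_i|>H$. Since $H$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 1(c).* By (5) and dominated convergence, it suffices to show that $G_k(f)$ converges for each $f\in\mathcal V$. Formula (6) then follows by summing the geometric series in $T$. Since $g_k$ is bounded and $y_k$ has a fixed law for $k\ge q$, truncation reduces the problem to bounded measurable $f$.

For such $f$, the Markov property gives $G_{k+\ell+1}(f)=E[\varphi(Z_k)]$, where
$$\varphi(z)\triangleq E[g_{\ell+1}^Tf(y_{\ell+2})\mid Z_0=z]$$
is bounded. If $\gamma(\mu)<0$, this sequence converges to $\pi(\varphi)$ for every initial state by Lemma 2.

If the symbols have a density, the contribution of $\mathcal K_B$ converges by Lemma 2. The contribution of its complement is uniformly small for large $B$ by Lemma 3. Hence $G_k(f)$ is a Cauchy sequence. ∎

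### 4.3. Admissible Step Sizes

We next determine how restrictive the criterion is for a long delay line. A lower bound on $E\|\Phi_k\|$ would not help, because positive and negative values can cancel in $E\Phi_k$. Instead, we view $E\Phi_k$ as a polynomial in $\mu$ and compute the leading coefficient of one of its entries.

Two classical results are needed.

* *Pólya's inequality* [14]. If a real polynomial $p$ has degree $k$ and leading coefficient $c$, then $\{\mu\in\mathbb R:|p(\mu)|\le H\}$ has Lebesgue measure at most $4(H/(2|c|))^{1/k}$.
* *The Egorychev–Falikman theorem* [15], [16]. The permanent of an $m\times m$ doubly stochastic matrix is at least $m!/m^m\ge\mathrm e^{-m}$.

**Theorem 2.** *Let A1 and A2 hold for a white delay line with $N\ge2$ taps and symmetrically distributed symbols of variance $\sigma^2$. For every $\theta>0$,*
$$\operatorname{Leb}\{\mu>0:\ r_{\rm s}(\mu)\le\theta\}\le\frac{4\mathrm e\,\theta}{(N-1)\sigma^2},\tag{9}$$
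*and the same bound holds with $r$ in place of $r_{\rm s}$. In particular, for stationary input and every $\mu$ outside a set of measure at most $4\mathrm e/((N-1)\sigma^2)$, there is a one-tap CIR for which the mean error of (3), started from zero, is exponentially unbounded.*

*Proof.* Let $h\triangleq\lfloor(N-1)/2\rfloor$, and let $\psi_k(\mu)$ be the $(h+1,h+1)$ entry of $E\Phi_k$ for stationary input. This is a polynomial of degree at most $k$. The coefficient of $\mu^k$ is $(-1)^kc_k$, where
$$c_k=E\Big[b_{k-1-h}\,b_{-h}\prod_{j=1}^{k-1}x_j^Tx_{j-1}\Big],\qquad x_j^Tx_{j-1}=\sum_{a=0}^{N-1}b_{j-a}b_{j-a-1}.$$

Expand the product by choosing $a_j\in\{0,\dots,N-1\}$ in the $j$-th factor. Let $s_t$ be the number of indices $j$ with $j-a_j=t$. In the resulting monomial, $b_t$ has exponent
$$s_t+s_{t+1}+\mathbf 1\{t=-h\}+\mathbf 1\{t=k-1-h\}.$$
By symmetry, the expectation vanishes unless every exponent is even. In that case $s_t$ is odd exactly for $1-h\le t\le k-1-h$. There are $k-1$ such values of $t$, and $\sum_ts_t=k-1$. Hence $s_t=1$ at these values and $s_t=0$ elsewhere.

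Each surviving monomial is therefore a product of $k$ distinct squares and has expectation $\sigma^{2k}$. The surviving choices are exactly those for which $j\mapsto j-a_j+h$ is a permutation of $\{1,\dots,k-1\}$. Since $2h\le N-1$, we get
$$c_k\ge\sigma^{2k}\Pi_{k-1},\tag{10}$$
where $\Pi_m$ is the number of permutations of $\{1,\dots,m\}$ that move no element by more than $h$.

We estimate $\Pi_m$ by the permanent argument of Kløve [17]. For $m>2h$, the $m\times m$ matrix with entries
$$\frac{\mathbf 1\{|j-l|\le h\}+\mathbf 1\{j+l\le h+1\}+\mathbf 1\{j+l\ge2m+1-h\}}{2h+1}$$
is doubly stochastic and vanishes for $|j-l|>h$. Its entries are at most $2/(2h+1)$ in the first and last $h$ rows, and at most $1/(2h+1)$ elsewhere. Its permanent is thus at most $4^h(2h+1)^{-m}\Pi_m$. Consequently $\Pi_m\ge4^{-h}((2h+1)/\mathrm e)^m$. Since $2h+1\ge N-1$, (10) gives
$$\liminf_{k\to\infty}c_k^{1/k}\ge(N-1)\sigma^2/\mathrm e .$$

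Fix $\theta'>\theta$. Every $\mu$ with $r_{\rm s}(\mu)\le\theta$ satisfies $|\psi_k(\mu)|\le(\theta')^k$ for all large $k$. By Pólya's inequality, the set where this holds for a given $k$ has measure at most $4\theta'(2c_k)^{-1/k}$. Fatou's lemma and the limit $\theta'\downarrow\theta$ give (9). The remaining statements follow from $r_{\rm s}\le r$ and Theorem 1(b). ∎

Let $(0,\mu_*)$ be the largest interval starting at zero on which $r(\mu)<1$. If the symbols in Theorem 2 satisfy $|b_k|\le b_{\max}$, then (2) and (9) give
$$\frac{2}{Nb_{\max}^2}\le\mu_*\le\frac{4\mathrm e}{(N-1)\sigma^2}.\tag{11}$$
The order $1/N$ in Theorem 2 is therefore sharp. The independence assumption gives $2/\sigma^2$ for every $N$.

### 4.4. Excess MSE

Lemma 1 also establishes the steady state that is needed to define the excess MSE. Let $\xi_k\triangleq E[(x_k^Tv_k)^2]$.

**Theorem 3.** *Let A1–A3 hold. Suppose that the symbols are bounded, or that $q=1$ and $E\|b_k\|^4<\infty$. Suppose also that the standard LMS algorithm is mean square stable, that is, $E\|\Phi_k\|^2\to0$ for stationary input. Then, for all $\rho,\epsilon>0$, there are a unique invariant law $\pi$ and constants $C<\infty$ and $\zeta<1$ such that*
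$$|E[\varphi(Z_k)]-\pi(\varphi)|\le C\zeta^k(1+\|v_0\|^2)$$
*for every measurable $\varphi$ with $|\varphi|\le1+\|v\|^2$. In particular, $E[v_k]$, $E[v_kv_k^T]$, and $\xi_k$ converge geometrically to limits that do not depend on the initial state.*

*Proof.* For $l\ge q$, write $\Phi_l=\Phi_{l,q-1}\Phi_{q-1}$. The first factor has its stationary law for every $y_0$. The second is bounded by a deterministic constant. Hence we can fix $l\ge m$ such that $E[\|\Phi_l\|^2\mid y_0=y]\le1/4$ for all $y$.

By (4), $E\|v_l-\Phi_lv_0\|^2$ is bounded uniformly in the initial state. With $V\triangleq\|v\|^2$, we obtain
$$P^lV\le V/2+C'.$$
Every sublevel set of $V$ lies in some $\mathcal K_B$. On that set, Lemma 1 gives $P^l(z,\cdot)\ge\kappa_B\,\nu P^{l-m}$.

Harris' theorem [18, Theorem 1.2] states that such a drift inequality, together with minorization on a sufficiently large sublevel set, gives a unique invariant law and geometric convergence for functions dominated by $1+V$. We apply it to $P^l$. Uniqueness implies $\pi P=\pi$. The bound $P(1+V)\le C''(1+V)$ extends the estimate to all times.

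Finally, $E[(x_k^Tv_k)^2\mid Z_k]$ is at most a constant times $\|v_k\|^2$, so the estimate applies to $\xi_k$. ∎

Theorem 3 also applies to $E[v_kg_k^T]$ and $E[g_kg_k^T]$. Thus, for independent Gaussian data vectors and Gaussian noise, the limits denoted by $R_v$, $\alpha$, and $\beta$ in [5] exist throughout the mean square stability range of the standard LMS algorithm.

## 5. Examples

### 5.1. Example 1: Binary Training

Consider a white delay line with equiprobable symbols $\pm1$ and Gaussian noise. Here $\|x_k\|^2=N$. By (2), Theorem 3 applies for all $0<\mu<2/N$, whatever the penalty parameters.

The energy conservation argument [19] now gives an exact steady-state identity. From (4),
$$E\|v_{k+1}+\rho g_k\|^2=E\|v_k\|^2-\mu(2-\mu N)\xi_k+\mu^2N\sigma_{\rm n}^2 .$$
All terms converge by Theorem 3. Therefore
$$\lim_{k\to\infty}\xi_k=\frac{\mu N\sigma_{\rm n}^2}{2-\mu N}-\frac{2\rho E_\pi[g_0^Tv_1]+\rho^2E_\pi\|g_0\|^2}{\mu(2-\mu N)},$$
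where $E_\pi$ refers to the stationary chain.

The values $N=16$ and $\mu=0.05$ used in [5] lie in this range. For the same $N$, the independence assumption allows all $\mu\in(0,2)$. Since $4\mathrm e/15<0.725$, Theorem 2 shows that the mean can be unbounded on more than 63% of that interval.

### 5.2. Example 2: An Exact Threshold

Take binary training with $N=3$, and put $s=b_{-1}b_{-2}$ and $s'=b_0b_{-1}$. Then $x_0=\pm[s'\ 1\ s]^T$, where $s'$ is a uniform sign independent of $y_0$.

On functions of the form $[a_1s\ \ a_2\ \ a_3s]^T$, the operator (1) acts on the coefficients through the matrix
$$\begin{bmatrix}0&0&-\mu\\-\mu&1-\mu&0\\-\mu&-\mu&0\end{bmatrix}.$$
Its characteristic polynomial is $\chi(\lambda)=\lambda^3+(\mu-1)\lambda^2-\mu^2\lambda+\mu^2$. The constant function $[0\ 1\ 0]^T$ generates this whole subspace. The other two unit vectors lie in the invariant subspace of functions $[a_1\ \ a_2s\ \ a_3]^T$, on which the eigenvalues are $1-\mu$, $1-\mu$, and $0$.

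By the Schur–Cohn test, all roots of $\chi$ lie in the open unit disk exactly when $2\mu^2+\mu<2$ and $\mu^3+\mu^4<1$. The first inequality implies the second. If $2\mu^2+\mu>2$, then $\chi(-1)>0$, so there is a root below $-1$. Hence
$$\mu_*=\frac{\sqrt{17}-1}{4}\approx0.781,$$
and $r(\mu)>1$ for every larger step size. The independence assumption predicts the threshold $2$.

### 5.3. Example 3: The Role of the Noise

Assumption A3 cannot simply be dropped from Theorem 1(c). Let $N=1$, $x_k=\pm1$, $\mu=1$, and $w=0$. Then $r(\mu)=0$, $\gamma(\mu)=-\infty$, and $w_{k+1}=n_kx_k-\rho g_k$.

Suppose that $|n_k|\le a$, where $a>0$ is so small that $\rho/(\epsilon+\rho/\epsilon+a)\ge2a$. Start from $w_0=w_{-1}=\rho/\epsilon$. By induction,
$$a\le(-1)^kw_k\le\rho/\epsilon+a\qquad\text{for all }k\ge0 .$$
The mean is bounded but has no limit.

## 6. Conclusions

The mean behavior of the reweighted $l_1$-norm penalized LMS algorithm has been analyzed without the independence assumption. Boundedness is governed by a spectral radius that does not depend on the penalty. With Gaussian noise, the condition $r(\mu)<1$ gives convergence if the symbols have a density or the Lyapunov exponent is negative. For a white delay line with symmetric input, the admissible step sizes have total length $O(1/N)$, and this order is attained by bounded inputs.

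Some questions remain open. We have not decided the boundary case $r(\mu)=1$ or found the best constant in (11). When $r(\mu)<1$ and $\gamma(\mu)\ge0$, we have proved only boundedness for symbols without a density. For symbols with a density in that regime, we have not shown that the limit is independent of the initial state.
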